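# VARIABLE METRIC METHOD WITH ALMOST LINEAR STORAGE AND POLYNOMIAL COMPLEXITY FOR CONVEX FUNCTIONS WITH LIPSCHITZ HESSIAN

Claude

*Autonomous unpublished manuscript*

A randomized variable metric method is given for minimizing, on a ball, a convex function of $n$ variables with a Lipschitz continuous Hessian matrix. For every fixed $\beta>0$ it reaches accuracy $\varepsilon$ with $n^{1+\beta}\,\mathrm{polylog}(nL/\varepsilon)$ bits of storage. The numbers of function values and bit operations are polynomial in $n$ and $\log(L/\varepsilon)$. Here $L$ bounds the function, its first two derivatives and the Lipschitz constant. The main tool is a new correlation inequality for Hessian matrices of convex functions.

## 1. INTRODUCTION

Let $F$ be convex and twice continuously differentiable on the ball $|x|\le2$ of $R_n$, $n\ge2$. Suppose that a known number $L\ge1$ bounds $|F|$, $|\nabla F|$, $\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$ on this ball. Given $0<\varepsilon<1$, we look for a point $x$ such that

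$$|x|\le1,\qquad F(x)\le\min_{|y|\le1}F(y)+\varepsilon. \tag{1.1}$$

A deterministic subroutine returns values of $F$ to a requested number of binary places. Storage is counted in bits and includes all working space outside this subroutine. A method is called *polynomial* if its work is polynomial in $n$ and $\log(L/\varepsilon)$. Since $L$ enters only through its logarithm, such a method must handle functions which are badly conditioned or look polyhedral at the scale $\varepsilon$.

The ellipsoid method and other cutting plane methods are polynomial, but they keep about $n^2$ numbers. Nocedal [20] and Lukšan [17] avoided storing the matrix of a variable metric method by rebuilding it from the unit matrix and a few stored corrections. Lukšan proved quadratic termination under perfect line searches for general values of the free parameters. Such results raise the question whether limited storage can overcome ill conditioning for nonquadratic functions as well. The known global estimates for limited storage methods contain a power of the condition number or of $1/\varepsilon$. The superlinear rate in [10] is local and needs additional assumptions.

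Woodworth and Srebro [26] asked whether Lipschitz convex functions can be minimized with nearly linear storage and polynomially many evaluations. Lower bounds in [18], [5], [8] and [19] show that small storage excludes the optimal number of evaluations. For the feasibility problem with a separation oracle, small storage excludes polynomial methods altogether ([4], see also [27]). The recursive method of [6] divides the quadratic storage by $p$, but its number of evaluations is exponential in $p$.

We prove that (1.1) can be solved by a randomized polynomial method with almost linear storage. Let $J\ge2$ be any integer and put $b=J^2+\log^2n+\log(L/\varepsilon)$. Theorem 4.1 gives a method which uses

$$n^{1+21/J}\,b^{O(J)}\ \text{bits},\qquad n^{O(1)}\,b^{O(J)}\ \text{function values and bit operations}. \tag{1.2}$$

If $\log(L/\varepsilon)=n^{o(1)}$, the choice $J\approx(\log n/\log b)^{1/2}$ gives storage $n^{1+o(1)}$ and work $n^{O(1)}$. The exponent 1 is optimal, because the answer must be stored. As far as we know, no polynomial method with storage $n^{2-c}\,\mathrm{polylog}(L/\varepsilon)$, $c>0$, has been published for this class. The result answers the question of [26] for functions with a Lipschitz Hessian, with randomization and the extra storage factor in (1.2). It does not cover nonsmooth functions.

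As in [17], the metric is the unit matrix plus a short list of corrections, and it is never formed. Each correction is a sum of Hessian matrices at points in a few random subspaces of small dimension. It can have rank $n$ although few vectors describe it, because its entries are recomputed from function values when needed.

Throughout the paper, $C$ denotes absolute constants and $\log$ has base two. The symbols $\|\cdot\|$ and $\|\cdot\|_*$ denote the Frobenius and nuclear norms. Inequalities between matrices refer to the positive semidefinite order.

## 2. PROPERTIES OF THE NEW METHOD

Let $b\ge\max(2,\log n)$ be an integer. We call $q:R_n\to R$ *admissible* if it is even, homogeneous of degree two and twice continuously differentiable away from the origin, and if its Hessian matrix $G$ is $2^b$-Lipschitz on the unit sphere and satisfies

$$I\le G(x)\le2^bI. \tag{2.1}$$

Then $\nu=\sqrt{2q}$ is a norm. In Section 4 it will describe a level set of the objective function. The task is to find a matrix $B$ for which $v^TBv$ agrees with $\nu(v)^2$ up to a polynomial factor. The method follows the differential equation

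$$\dot B=\bar G(B),\qquad \bar G(B)=\mathsf E\,G(x),\quad x\sim N(0,B^{-1}). \tag{2.2}$$

With full storage this is a known natural gradient update [13]. Two of its properties permit limited storage: $\bar G(B)$ can be estimated from a small random subspace, and the solutions of (2.2) are nearly straight.

The first property rests on a lemma about tensors. Its proof was suggested by the pendant pairs of [23] and by the weak monotonicity of quantum entropy (see [14]).

**Lemma 2.1.** Let $T$ be a symmetric tensor of order $d\ge2$ on $R_n$. Let $M=T[\cdot,\cdot,x_1,\dots,x_{d-2}]$, where the $x_i$ are independent standard Gaussian vectors. Then there is a nonrandom orthogonal projector $P$, of some rank $r\ge1$, such that

$$\|T\|\le(d\log 2n)^{Cd}\;r^{-1/2}\;\mathsf E\|PM\|_* . \tag{2.3}$$

*Proof.* We work with tensors $Z$ which need not be symmetric, and we call their index positions *slots*. For a set $A$ of slots, $|Z|_A$ is the operator norm of $Z$ arranged as a matrix with rows indexed by $A$. For slots $a\ne c$, let $Z_{ac}$ be the matrix obtained by contracting all other slots with independent standard Gaussian vectors. Applying an orthogonal projector in any slot does not increase $\mathsf E\|Z_{ac}\|_*$. For a contracted slot this follows from Jensen's inequality.

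Let $Z$ have $m$ slots, $2\le m\le d$, one of which is distinguished and denoted by $o$. Suppose that $|Z|_a\le u_a\|Z\|$ for every $a\ne o$. We show by induction that

$$\|Z\|\le\Gamma^{m-2}\sum_{a\ne o}\sum_{c\ne a}u_a\,\mathsf E\|Z_{ac}\|_*, \tag{2.4}$$

where $\Gamma=Cd^3s$ and $s=C\sqrt{d\log 2n}$. For $m=2$ this follows from $\|Z\|^2\le|Z|_a\|Z\|_*$.

Let $m\ge3$ and $\|Z\|=1$. For $a\ne o$, take the singular value decomposition of $Z$ with rows indexed by $\{a,o\}$. Let $Z^a$ be the part with singular values greater than $u_a$. Both $Z^a$ and $Z-Z^a$ arise from $Z$ by a projection on the row side, and also by one on the column side. Hence

$$|Z-Z^a|_a\le u_a,\qquad |Z-Z^a|_{\{a,o\}}\le u_a,\qquad |Z^a|_c\le u_c\quad(c\ne o). \tag{2.5}$$

We also have

$$|Z^a|_{\{c,o\}}\le u_c\qquad(c\ne a,o). \tag{2.6}$$

To see this, write $Z^a=\sum\sigma_iX_i\otimes Y_i$ with orthonormal families of matrices $X_i$ and $Y_i$. The rows of $X_i$ are indexed by $a$ and its columns by $o$. The rows of $Y_i$ are indexed by $c$ and its columns by the remaining slots. By (2.5),

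$$\sum\sigma_i^2Y_iY_i^T\le u_c^2I,\qquad \sum X_iX_i^T\le u_a^{-2}\sum\sigma_i^2X_iX_i^T\le I.$$

The matrix in (2.6) is $\sum(I\otimes\sigma_iY_i)(X_i^T\otimes I)$. It is the product of a block row of norm at most $u_c$ and a block column of norm at most 1, which proves (2.6).

Contract the slot $o$ with a Gaussian vector $x$ and denote the result by $Z(x)$. We use the following inequality [24, Theorem 4.1.1]. If $A_i$ are $n_1\times n_2$ matrices and both $\sum A_iA_i^T$ and $\sum A_i^TA_i$ are at most $u^2I$, then the operator norm of $\sum x_iA_i$ exceeds $su$ with probability at most $(n_1+n_2)e^{-s^2/2}$. Moreover, $\mathsf E\|Z(x)\|^2=1$ and $\mathsf E\|Z(x)\|^4\le3$, so $\|Z(x)\|^2\ge1/2$ with probability at least $1/12$. Thus, with probability at least $1/20$,

$$\|Z(x)\|^2\ge\tfrac12,\qquad |(Z-Z^a)(x)|_a\le su_a,\qquad |Z^a(x)|_c\le su_c \tag{2.7}$$

for all distinct slots $a,c$ other than $o$.

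Fix such an $x$. For a tensor $W$, let $P_a(W)$ project, in slot $a$, onto the singular directions of $W$ with singular values greater than $4dsu_a$. Write $P_a=P_a(Z(x))$. There are two cases.

If $\|P_aZ(x)\|\le\|Z(x)\|/(2d)$ for all $a$, put $W=Z(x)$ and choose any slot $o'$.

Otherwise choose a slot $o'$ violating this inequality and put $W=P_{o'}Z(x)$. The rank of $P_{o'}$ is at most $\|W\|^2/(4dsu_{o'})^2$. By (2.7), $W$ therefore differs from $P_{o'}Z^{o'}(x)$ by at most $\|W\|/(4d)$. For $c\ne o'$, the same rank estimate for $P_c(W)$ and the last inequality in (2.7) give $\|P_c(W)P_{o'}Z^{o'}(x)\|\le\|W\|/(4d)$.

In both cases $\|P_c(W)W\|\le\|W\|/(2d)$ for all $c\ne o'$. Consequently $Z'=\prod_{c\ne o'}(I-P_c(W))\,W$ satisfies

$$\|Z'\|\ge\tfrac12\|W\|\ge\frac1{6d},\qquad |Z'|_c\le4dsu_c\le24d^2s\,u_c\|Z'\|\quad(c\ne o').$$

Apply the induction hypothesis to $Z'$ with distinguished slot $o'$. Since $Z'$ arises from $Z(x)$ by projectors in single slots, averaging over $x$ proves (2.4).

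Finally, let $\|T\|=1$ and $i_0=\lceil\frac12\log n\rceil$. Consider the singular directions of $T$ in one slot. For $0\le i<i_0$, let $\Pi_i$ project onto those with singular values in $(2^{-i-1},2^{-i}]$, and let $\Pi_{i_0}$ project onto the rest. Each $\Pi_i$ has rank at most $4^{i+1}$. Some block $Z=(\Pi_{i_1}\otimes\dots\otimes\Pi_{i_d})T$ has $\|Z\|^2\ge(i_0+1)^{-d}$. Use (2.4) with $u_a=2^{-i_a}/\|Z\|$. By symmetry of $T$ we have $\mathsf E\|Z_{ac}\|_*\le\mathsf E\|\Pi_{i_a}M\|_*$, and (2.3) follows. □

**Theorem 2.1.** Let $G$ be the almost everywhere defined Hessian matrix of a convex function on $R_n$ with a Lipschitz gradient. Let $x,x'$ be jointly Gaussian standard vectors with $\mathsf E\,x'x^T=\tau I$. Suppose that $\mathsf E\|G(x)\|^2\le4^b\|\mathsf EG(x)\|^2$. If $J\ge1$ is an integer and $|\tau|\le b^{-CJ}$, then

$$\mathsf E\,\mathrm{tr}\,\big(G(x)G(x')\big)\le9\,n^{2^{1-J}}\,\|\mathsf EG(x)\|^2. \tag{2.8}$$

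*Proof.* Normalize $\|\mathsf EG\|=1$. Let $G=\sum_jG^{(j)}$ be the Hermite expansion [21, Chapter 11]. The leading term of $G^{(j)}(x)$ is $T_j[\cdot,\cdot,x,\dots,x]/j!$, and $w_j=\mathsf E\|G^{(j)}\|^2=\|T_j\|^2/j!$. Two integrations by parts identify $T_j$ with the Hermite coefficient of order $j+2$ of the function itself. Thus $T_j$ is symmetric in all its slots.

For $|t|\le1$ and an independent standard Gaussian vector $z$, put

$$G_t(x)=\mathsf E_zG\big(tx+\sqrt{1-t^2}\,z\big)=\sum_jt^jG^{(j)}(x),\qquad S(t)=\mathsf E\|G_t\|^2=\sum_jt^{2j}w_j.$$

The left side of (2.8) equals $\sum\tau^jw_j$, which is at most $S(\sqrt{|\tau|})$.

We first need a crude bound. For a unit vector $v$, the function $v^TGv$ has $L_1$ norm at most 1 and $L_2$ norm at most $2^b$. By hypercontractivity and Hölder's inequality,

$$\|v^TG_tv\|_{L_2}\le\|v^TGv\|_{L_{1+t^2}}\le2^{2bt^2}.$$

Polarization gives $S(1/b)\le4n^2$.

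Let $0<\rho\le1/2$, $|t|\le\rho$, and let $P$ be an orthogonal projector of rank $r$. Let $u_i,v_i$ be the pairs of singular vectors of $PG_t$ with nonzero singular values. There are at most $r$ pairs. Since $G_t\ge0$,

$$\|PG_t\|_*=\sum u_i^TG_tv_i\le(\mathrm{tr}\,PG_t)^{1/2}\big(\sqrt r\,\|G_t\|\big)^{1/2}.$$

As $\mathsf E\,\mathrm{tr}\,PG_t\le\sqrt r$, we obtain

$$\mathsf E\|PG_t\|_*\le\sqrt r\,S(\rho)^{1/4}. \tag{2.9}$$

We extract single Hermite terms by the device used in estimates of the K-convexity constant [22]. The terms of $G_t$ of degree greater than $b$ have total $L_2$ norm at most 1. Therefore the polynomial $\sum_{j\le b}t^jPG^{(j)}$ is bounded on $[-\rho,\rho]$ by $2\sqrt rS(\rho)^{1/4}$ in the norm $\mathsf E\|\cdot\|_*$. Markov's inequality for derivatives of polynomials, applied $j$ times, gives

$$j!\;\mathsf E\|PG^{(j)}\|_*\le2\,(b^2/\rho)^j\sqrt r\,S(\rho)^{1/4}\qquad(1\le j\le b).$$

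With independent random signs $\epsilon_i$,

$$T_j[\cdot,\cdot,x_1,\dots,x_j]=j^{j/2}\,\mathsf E_\epsilon\Big[\epsilon_1\cdots\epsilon_j\,G^{(j)}\Big(j^{-1/2}\sum\epsilon_ix_i\Big)\Big].$$

The argument of $G^{(j)}$ is standard Gaussian, and $j^{j/2}\le j!$. Lemma 2.1 now yields

$$w_j\le(b^C/\rho)^{2j}\,S(\rho)^{1/2}\qquad(1\le j\le b).$$

For $\rho'=\rho/(2b^C)$ it follows that

$$S(\rho')\le1+\tfrac13S(\rho)^{1/2}+1\le3\,S(\rho)^{1/2}.$$

Starting at $\rho=1/b$ and using this inequality $J$ times proves (2.8). □

Theorem 2.1 is a convex counterpart of the theorem of Benjamini, Kalai and Schramm [1], [12], by which the first Fourier level of a monotone Boolean function controls its other low levels. The analogy between convexity and monotonicity is developed in [9]. Positive semidefiniteness alone would not suffice. For the field $xx^T$, which is not a Hessian, the mean is $I$ and the left side of (2.8) equals $n+\tau^2n(n+1)$.

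For the second property, equip the positive definite matrices with the Riemannian norm $\|X\|_B=\|B^{-1/2}XB^{-1/2}\|$. They form a complete simply connected manifold of nonpositive curvature, with distance

$$\mathrm{dist}(A,B)=\|\ln(B^{-1/2}AB^{-1/2})\|.$$

The norm $\|X\|_B$ does not increase when $B$ increases. Consequently

$$\mathrm{dist}(A+X,B+X)\le\mathrm{dist}(A,B)\qquad(X\ge0). \tag{2.10}$$

The next theorem adapts standard estimates for convex gradient flows [7].

**Theorem 2.2.** Let $q$ be admissible and let $B(t)$ solve (2.2) with $B(0)\ge I$.

(a) The distance between two solutions does not increase.

(b) If $\tau\le2^b$, the length of the solution on $[0,\tau]$ is at most $4^{-b}+2\sqrt b\;\mathrm{dist}(B(0),B(\tau))$.

(c) If $r=\tau\|\bar G(B(0))\|_{B(0)}\le1/(Cnb)$, then

$$\|B(\tau)-B(0)-\tau\bar G(B(0))\|_{B(0)}\le r\,(Cnbr+2^{-b}).$$

*Proof.* Put $\Phi(B)=2\mathsf Eq(x)$, where $x\sim N(0,B^{-1})$. Its Riemannian gradient is $-\bar G(B)$. Along a geodesic we have $B^{-1}=Te^{2sY}T^T$ with $Y$ symmetric. There $\Phi=\Psi(e^{sY})$, where $\Psi(S)=2\mathsf Eq(TS\xi)$, $\xi\sim N(0,I)$, is convex. The second derivative at $s=0$ is

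$$\Psi''(I)[Y,Y]+2\,\mathrm{tr}(T^T\bar GT\,Y^2)\ge0.$$

Thus $\Phi$ is geodesically convex. The first variation formula gives, for every fixed $A$,

$$\frac{d}{dt}\,\tfrac12\,\mathrm{dist}(B(t),A)^2\le\Phi(A)-\Phi(B(t)). \tag{2.11}$$

Adding this inequality for two solutions proves (a). In particular the speed $v(t)$ does not increase.

Put $A=B(\tau)$ and $D=\mathrm{dist}(B(0),A)$. Since $\Phi(B(t))$ has derivative $-v(t)^2$, integration of (2.11) gives

$$\int_0^\tau t\,v(t)^2\,dt\le D^2/2.$$

We have $v(0)\le\sqrt n\,2^b\le4^b$, so the length up to time $2^{-4b}$ is at most $4^{-b}$. By the Cauchy–Schwarz inequality the remaining length is at most $D(\frac12\ln2^{5b})^{1/2}$. This proves (b).

For (c), change coordinates so that $B(0)=I$. For $t\le\tau$ we have $B(t)\ge I$ and $\mathrm{dist}(B(t),I)\le r$. On the ball $|x|^2\le Cnb$, the ratio of the two Gaussian densities is $1+O(nbr)$. The complement of this ball has probability at most $2^{-3b}$ under both laws, and $G(x)\le2^b\bar G(I)$ by (2.1). Hence $\bar G(B(t))$ lies between the matrices $(1\pm(Cnbr+2^{-b}))\,\bar G(I)$. Integration proves (c). □

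## 3. IMPLEMENTATION OF THE NEW METHOD

In this section $q$ is admissible and its values are supplied by a deterministic subroutine. We assume that $J\ge2$, $b\ge J^2+\log^2n$, and that $b$ exceeds a sufficiently large absolute constant. Every quantity of size $n^{O(1)}b^{O(J)}$ below is then at most $2^{b/2}$.

For a dyadic point $x\ne0$, define the symmetric matrix $\tilde G(x)$ as follows. Scale $x$ by a power of two to a length in $[1,2)$, and apply a fixed second difference formula to $q$. Since $G$ is Lipschitz on the sphere and homogeneous of degree zero, $O(b)$ binary places suffice to put $\tilde G(x)$ between $(1\pm2^{-2b})G(x)$.

A *correction* is a matrix $\sum w_i\tilde G(x_i)$ with dyadic weights $w_i\ge0$. Only the weights and descriptions of the points are stored. Any entry of a correction can be recomputed, always with exactly the same result. This makes exact linear algebra possible. Faster solvers in linear space are given in [15], but an elementary version suffices here.

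**Lemma 3.1.** Let a positive definite matrix $B$ and a symmetric matrix $X$ have dyadic entries of $O(b)$ bits, available on request. With $O(nb)$ bits of working space and $(nb)^{O(1)}$ requests and operations, one can compute $\mathrm{tr}(B^{-1}X)$ and $\|X\|_B^2$ exactly. If $I\le B\le2^{O(b)}I$, one can likewise compute, to $O(b)$ places, any entry of a fixed matrix $T$ with $T^TBT=I$.

*Proof.* Scale the entries to integers. For a square submatrix $A$ and a prime $p>n$, compute $\mathrm{tr}A,\dots,\mathrm{tr}A^n$ modulo $p$ by repeatedly multiplying each coordinate vector by $A$. Newton's identities give $\det A$ modulo $p$. The determinant has $O(nb)$ bits, so it can be assembled by the Chinese remainder theorem, one prime at a time.

Cramer's rule now gives the first two quantities. As the $j$-th column of $T$, take $B_j^{-1}e_j/(e_j^TB_j^{-1}e_j)^{1/2}$ completed by zeros, where $B_j$ is the leading block of order $j$. □

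We shall use the quantity $\theta=\mathsf E\nu(x)^2$, where $x\sim N(0,B^{-1})$. It satisfies

$$\theta=\mathrm{tr}(B^{-1}\bar G)\le\sqrt n\,\|\bar G\|_B,\qquad \nu(v)^2\le\theta\,v^TBv. \tag{3.1}$$

The equality follows from $x^T\nabla q=\nu^2$ by Gaussian integration by parts. For the last inequality, take a vector $a$ with $a^Tv=\nu(v)$ and $|a^Tx|\le\nu(x)$ for all $x$, and note that $a^TB^{-1}a\le\theta$.

**Lemma 3.2.** Let $B$ be available as in Lemma 3.1, with $I\le B\le2^{5b}I$, and let $2^{-b/2}\le\delta\le1/2$. One can generate a random correction $X$ such that $X\le2^{3b+2}I$,

$$\mathsf EX\le Cb\,\bar G(B), \tag{3.2}$$

and, with probability at least $1-2^{-b}$,

$$\|X-\bar G(B)\|_B\le\delta\,\|\bar G(B)\|_B. \tag{3.3}$$

Generating and storing $X$ takes $n^{1+1/J}b^{O(J)}\delta^{-2}$ bits. It takes $(n/\delta)^{O(1)}b^{O(J)}$ operations, values of $q$ and entries of $B$.

*Proof.* We first use exact arithmetic. By means of $T$ we pass to coordinates in which $B=I$. The inequality $G(x)\le2^bG(x')$ remains valid.

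*The subspace.* Draw a standard Gaussian $n\times s$ matrix $U$. Let $G_U$ be the average of $G(Uy)$ over unit vectors $y\in R_s$. The vectors $Uy$ and $Uy'$ have correlation $y^Ty'$. For independent uniform $y,y'$, the probability that $|y^Ty'|>\tau$ is at most $2e^{-s\tau^2/2}$. Theorem 2.1 therefore gives, for a suitable $s=b^{O(J)}$,

$$\mathsf EG_U=\bar G,\qquad \mathsf E\|G_U\|^2\le10\,n^{1/J}\|\bar G\|^2. \tag{3.4}$$

*The points.* The curvature may be concentrated on a very small set, so we locate it by line searches. Draw a uniform orthonormal pair $y,y'$ in $R_s$, and put $x=Uy$, $z=Uy'$. Let

$$\Delta=z^T\big(\nabla q(x+z)-\nabla q(x)\big)=\int_0^1z^TG(x+tz)z\,dt.$$

Draw $t\in[0,1]$ with density $z^TG(x+tz)z/\Delta$. This is done by bisection, each half being chosen in proportion to the increment of $z^T\nabla q$ on it.

Put $\gamma_0=(\delta/(Cn))^2$ and draw $\gamma$ uniformly from $[\gamma_0,2\gamma_0]$. With $G=G(x+tz)$, define

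$$Z=\frac{\Delta}{z^TGz}\,G\quad\text{if } z^TGz\ge\gamma\,\mathrm{tr}\,G,\qquad Z=0\quad\text{otherwise}.$$

For fixed $t$ the direction of $y+ty'$ is uniform. Without the truncation the conditional mean of $Z$ would thus be $G_U$, so $0\le\mathsf E(Z\mid U)\le G_U$.

To estimate the loss, fix $t$ and condition on $x+tz$. Then $z$ is Gaussian with covariance at least $I/2$. Its component along a leading eigenvector of $G$ shows that $z^TGz<\gamma\,\mathrm{tr}\,G$ has probability at most $C\sqrt{n\gamma_0}$. Hence

$$\|\bar G-\mathsf EZ\|\le C\sqrt{n\gamma_0}\;\theta\le\delta\|\bar G\|/12. \tag{3.5}$$

By (3.1), $|\nabla q(x)|\le\theta|x|$. Since $\mathrm{tr}\,Z\le\Delta/\gamma_0$, we get $\mathsf E\|Z\|^2\le Cn^2\theta^2/\gamma_0^2$. Let $\bar Z$ be the mean of $\lceil n^3/\gamma_0^2\rceil$ independent draws $Z_i$ with the same $U$. By (3.1) and (3.4),

$$\mathsf E\|\bar Z\|^2\le Cn^{1/J}\|\bar G\|^2.$$

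Retain only $n$ of these draws, selected independently with probabilities proportional to $\mathrm{tr}\,Z_i$. Each selection can be made in one pass: the new draw replaces the retained one with probability equal to its share of the trace accumulated so far. Put

$$X^\circ=\frac{\mathrm{tr}\,\bar Z}{n}\sum_{\text{retained}}\frac{Z_i}{\mathrm{tr}\,Z_i},$$

with $X^\circ=0$ if $\bar Z=0$. Given all the draws, its mean is $\bar Z$ and its variance is at most $(\mathrm{tr}\,\bar Z)^2/n\le\|\bar Z\|^2$. Thus

$$\mathsf EX^\circ=\mathsf EZ,\qquad \mathsf E\|X^\circ\|^2\le Cn^{1/J}\|\bar G\|^2.$$

The matrix $X^\circ$ is a combination of $n$ Hessian matrices with total weight at most $4^b$. In the original coordinates it is described by $TU$, by $n$ coefficient vectors in $R_s$, and by $n$ weights. This description has $O(ns)$ numbers and makes no reference to $B$.

*The accuracy.* Call the mean of $\lceil Cn^{1/J}\delta^{-2}\rceil$ independent copies of $X^\circ$ a *candidate*. By (3.5) and Chebyshev's inequality, a candidate is within $\delta\|\bar G\|/6$ of $\bar G$ with probability at least $0.9$.

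Now carry out the construction with $O(b)$ places, $O(b)$ bisections and difference formulas, using the same underlying random variables. Outside an event of probability $2^{-10b}$, the entries of $U$ are at most $2^{O(b)}$ in absolute value, and the lengths of all segments and their distances from the origin are at least $2^{-O(b)}$. By (2.1) and the Lipschitz condition, every weight, choice probability and ratio $z^TGz/\mathrm{tr}\,G$ can then be computed with relative error $2^{-Cb}$, for any prescribed $C$.

The threshold $\gamma$ has a density. Therefore all discrete decisions agree with the exact ones, except with probability $2^{-9b}$. When they agree, the computed candidate lies between $1\pm2^{-b}$ times the exact one. Replace a candidate by zero if its total weight exceeds $2\cdot4^b$ or a stored point is zero. A computed candidate is then at most $2^{3b+2}I$ and has mean at most $2\bar G$. It is within $r=\delta\|\bar G\|/3$ of $\bar G$ with probability at least $0.8$.

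Generate $Cb$ candidates, and let $X$ be one whose median distance to the candidates is least. Except with probability $2^{-b}$, two thirds of them are within $r$ of $\bar G$. The least median is then at most $2r$, which implies (3.3). Since $X$ is at most the sum of all candidates, (3.2) holds too. □

Following (2.2) takes many steps, and their corrections cannot all be kept. We thin them by random sampling, organized in levels as in [2]. Let $C_1$ be a large absolute constant. Choose powers of two such that

$$C_1b\le Q<2C_1b,\qquad n^{4/J}Q^8\le\kappa<2n^{4/J}Q^8,$$

$$\delta=\frac1{\kappa Q^{2J}},\qquad k=\frac Q{\delta^2},\qquad \frac{\delta}{2nQ}<\eta\le\frac{\delta}{nQ}, \tag{3.6}$$

and put $l_j=\eta\kappa^j$. The algorithm keeps lists $\mathcal L_0,\dots,\mathcal L_J$ of corrections, which represent the matrix

$$B=I+\sum_{j=0}^J\frac{l_j}{k}\sum_{Y\in\mathcal L_j}Y. \tag{3.7}$$

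**Algorithm 3.1.**

Step 1: Make all lists empty.

Step 2: Generate $X$ by Lemma 3.2. If $\|X\|_B\le1$, return the lists and stop.

Step 3: Find the power of two $h$ with $1/2<h\|X\|_B\le1$. Append $k$ copies of $Y=hX$ to $\mathcal L_0$. This replaces $B$ by $B+\eta Y$.

Step 4: For $j=1,\dots,J$ in turn, test whether $\mathcal L_{j-1}$ has $\kappa k$ members. If so, draw $k$ of them uniformly with replacement, append these to $\mathcal L_j$, and empty $\mathcal L_{j-1}$.

Step 5: If $\mathcal L_J$ is not empty, stop with failure. Otherwise go to Step 2.

**Theorem 3.1.** Under the assumptions of this section, Algorithm 3.1 uses $n^{1+21/J}b^{O(J)}$ bits and $n^{O(1)}b^{O(J)}$ operations and values of $q$. For $2^{-b/4}\le p<1$, with probability at least $1-p$ it returns a representation (3.7) such that

$$\frac{\nu(v)^2}{2n}\le v^TBv\le\frac{n^Cb^{CJ}}{p}\,\nu(v)^2\qquad\text{for all }v\in R_n. \tag{3.8}$$

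*Proof.* There are at most $\kappa^J$ iterations, and $O(J\kappa k)$ corrections are stored. By Lemma 3.2 the storage is $n^{1+1/J}\kappa^5b^{O(J)}$, and the work is as stated. The total weight in (3.7) is at most $l_J\le2^{b/2}$, and $h\le1$. Hence $I\le B\le2^{5b}I$ throughout.

Divide the iterations into consecutive groups of $\kappa^j$, called *blocks of level $j$*. For $j\ge1$ such a block consists of $\kappa$ blocks of level $j-1$, followed by one thinning of $\mathcal L_{j-1}$.

*The error of a block.* Assign the time $\eta h$ to Step 3 and zero time to a thinning. The error of an operation is the distance between its result and the solution of (2.2) started at its input and run for its time. If (3.3) holds, then $h\|\bar G\|_B\le2$. Theorem 2.2(c) and (3.3) then show that Step 3 has error at most $4\delta\eta$. Here we use that the distance between two matrices which are both at least $B$ is bounded by the $B$-norm of their difference.

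A thinning can decrease $B$, so old corrections need not remain small in the current norm. For a given block we therefore introduce an auxiliary matrix $B^+$. It equals $B$ at the start of the block and receives every increment $\eta Y$. After each inner thinning, diagonalize $B^+$ and the new $B$ simultaneously by congruence, and replace $B^+$ by their entrywise maximum. This replacement does not increase $\mathrm{dist}(B^+,B)$.

Just before the final thinning of the block, $B^+$ has three properties.

- It dominates every matrix $B$ which occurred in the block. Hence $\|Y\|_{B^+}\le1$ for every correction of the block.
- By (2.10), $\mathrm{dist}(B^+,B)\le e$, where $e$ is the sum of the preceding errors in the block.
- It is at most $2^{O(b)}I$, since a maximum is bounded by a sum.

The final thinning changes $B$ by a matrix $E$. This is $l_j$ times the deviation of a mean of $k$ independent samples from its expectation. Thus $\mathsf E\|E\|_{B^+}\le l_j/\sqrt k$, and the bounded differences inequality gives

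$$\|E\|_{B^+}\le\delta l_j \tag{3.9}$$

except with probability $e^{-k\delta^2/8}\le2^{-b}$.

Since $B\le B^+$, we have $\|B-B^+\|_{B^+}\le e$. The eigenvalues $\lambda$ of $B+E$ relative to $B^+$ are at least $2^{-O(b)}$, so $|\ln\lambda|\le Cb|\lambda-1|$. Therefore (3.9) implies

$$\mathrm{dist}(B+E,B)\le e+Cb\,(e+\delta l_j).$$

Call a run *regular* if (3.3) and (3.9) always hold. An irregular run has probability at most $2\kappa^J2^{-b}\le p/2$. By induction on $j$, in a regular run the errors in a block of level $j$ sum to at most

$$e_j=4\delta Q^jl_j. \tag{3.10}$$

*Termination.* We show that in a regular run the endpoints of a completed block of level $j$ have distance at least

$$D_j=\frac{l_j}{4Q^j}. \tag{3.11}$$

For $j=0$ this follows from $1/2<\|Y\|_B\le1$. Let $j\ge1$. By (3.6),

$$4\kappa e_{j-1}\le D_{j-1},\qquad e_j\le D_j.$$

Start a solution of (2.2) at the beginning of the block and run it for the time of the block, which is at most $l_j\le2^b$. By Theorem 2.2(a), it is within $\kappa e_{j-1}$ of the computed matrix at the end of each of the $\kappa$ subblocks. Its length is therefore at least

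$$\kappa\,(D_{j-1}-2\kappa e_{j-1})\ge\kappa D_{j-1}/2.$$

By Theorem 2.2(b), the distance between its endpoints is at least $\kappa D_{j-1}/(8\sqrt b)\ge2D_j$. Subtracting $e_j$ proves (3.11).

Now (3.6) and $J\ge2$ give

$$D_J\ge\frac{\kappa^{J-1}}{8nQ^{3J+1}}\ge\frac{nQ}8>5b\sqrt n\ge\mathrm{dist}(I,B).$$

A regular run thus cannot complete a block of level $J$, and so it stops in Step 2. At that moment $\|\bar G\|_B\le2$, and (3.1) gives the left inequality in (3.8).

*The upper estimate.* Fix $v$ with $\nu(v)\le1$. Then $|v|\le1$ and $|v^T\nabla q(x)|\le\nu(x)$. Gaussian integration by parts and (3.1) give

$$v^T\bar Gv=\mathsf E\big[(v^T\nabla q(x))(v^TBx)\big]\le n^{1/4}\,\|\bar G\|_B^{1/2}\,(v^TBv)^{1/2}. \tag{3.12}$$

For the analysis, freeze $B$ when the algorithm stops or when (3.3) first fails. Every update which is still performed has $\|X\|_B\ge\max(1,\|\bar G\|_B/2)$, and hence $h\le(2/\|\bar G\|_B)^{1/2}$. A thinning preserves the conditional expectation of $B$.

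Let $a_i$ be the expectation of $v^TBv$ after $i$ iterations. By (3.2) and (3.12),

$$a_0\le1,\qquad a_{i+1}\le a_i+C\eta bn^{1/4}\sqrt{a_i}.$$

Consequently $\sqrt{a_i}\le1+Cbn^{1/4}l_J$ for all $i\le\kappa^J$.

By John's theorem there are vectors $v_1,\dots,v_n$ with $\nu(v_i)\le1$ such that every $v$ equals $\sum c_iv_i$ with $\sum c_i^2\le n\,\nu(v)^2$. Markov's inequality for $\sum v_i^TBv_i$ gives the right inequality in (3.8), with an additional failure probability $p/2$. □

## 4. EFFICIENCY OF THE NEW METHOD

It remains to use the metric for minimization. As in [3], a random walk supplies a point deep inside the current convex set. Define the *depth* of a point $c$ in a convex body $K$ as the largest $s$ for which $c+s(K-K)\subset K$. Depth is a nonnegative concave function on $K$, and the centroid has depth at least $1/(n+1)$. Put $\alpha=1/(100n^2b)$.

**Lemma 4.1.** Let $K-c$ contain and be contained in balls about the origin with radii $2^{\pm O(b)}$, and let $g$ be its gauge. Suppose that

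$$|\xi|/P\le g(T\xi)\le|\xi|\qquad\text{for all }\xi\in R_n,$$

where $P\le2^{O(b)}$. Then a point of depth at least $\alpha$ can be found with probability at least $1-2^{-b}$. This takes $O(nb)$ additional bits and $(nbP)^{O(1)}$ operations, values of $g$ and entries of $T$.

*Proof.* Use the lazy Metropolis walk for the law $\pi$ with density proportional to $e^{-g(T\xi)}$. Let the increments and the initial point be uniform in $[-1/n,1/n]^n$. Acceptance probabilities are at least $1/e$. Hence transition laws from points at distance at most $n^{-2}$ overlap in mass at least $1/(4e)$.

We use two known results. First, if $A_1,A_2,A_3$ partition the space and the first two sets have distance $r$, then every log-concave law satisfies

$$\pi(A_3)\ge\frac{r\,\pi(A_1)\,\pi(A_2)}{C\,\mathsf E|\xi|}$$

([11], [25]). Second, a lazy reversible chain with conductance $\phi$, whose initial law is at most $M\pi$, is within $\sqrt M(1-\phi^2/2)^i$ of $\pi$ in total variation after $i$ steps [16].

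Here $\mathsf E|\xi|\le nP$ and $M\le(nP)^{O(n)}$. Given a set, let $A_1$ and $A_2$ consist of the points of this set and of its complement, respectively, which cross to the other side with probability less than $1/(8e)$. Their distance is at least $n^{-2}$, so the first result gives $\phi\ge1/(Cn^3P)$. Polynomially many steps therefore bring the law within $0.05$ of $\pi$. The acceptance probabilities are Lipschitz, so the walk can be simulated with $O(b)$ places, with a further failure probability $0.05$.

From the final point form $y=c+T\xi/(2g(T\xi))\in K$. Under $\pi$ this point has the law of $c+(w-c)/(2g(w-c))$, where $w$ is uniform in $K$. With probability $1-2^{-n}$ we have $g(w-c)\ge1/2$, and then $y$ has at least half the depth of $w$.

With probability at least $0.9$, the point $w$ lies in the copy of $K$ contracted by the factor $1-1/(10n)$ about the centroid. Its depth is then at least $1/(10n(n+1))$. Thus each walk gives depth at least $1/(20n(n+1))$ with probability at least $1/2$. By concavity, the mean of $b$ independent results has depth at least $2\alpha$, except with probability $2^{-b}$. Rounding loses less than $\alpha$. □

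We remove the constraint in (1.1) by putting

$$f(x)=F(x)+5L(L/\varepsilon)^3\max(|x|^2-1,0)^3,\qquad K_t=\{x:\ |x|\le2,\ f(x)\le t\}.$$

For $t\le3L$, the set $K_t$ lies in the ball of radius $1+\varepsilon/(2L)$. The set $K_{3L}$ contains the unit ball.

**Algorithm 4.1.**

Step 1: Set $c:=0$ and $t:=3L$.

Step 2: Let $g$ be the gauge of $K_t-c$. Apply Algorithm 3.1 to

$$q(u)=\tfrac12\big(g(u)^2+g(-u)^2+|u|^2\big).$$

Step 3: Use the resulting metric in Lemma 4.1 to find a new point $c\in K_t$. Discard the metric.

Step 4: Compute a number $\tilde\sigma$ within $\alpha\varepsilon/100$ of $\sigma=t-f(c)$. If $\tilde\sigma\le\alpha\varepsilon/5$, return $c/\max(1,|c|)$, rounded towards zero, and stop.

Step 5: Set $t:=t-\tilde\sigma/2$ and go to Step 2.

**Theorem 4.1.** Let $F$ be convex and twice continuously differentiable on the ball $|x|\le2$ of $R_n$, $n\ge2$, with values given by a deterministic subroutine. Let $L\ge1$ bound $|F|$, $|\nabla F|$, $\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$. Let $0<\varepsilon<1$, let $J\ge2$ be an integer, and put

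$$b=\big\lceil C\,(J^2+\log^2n+\log(L/\varepsilon))\big\rceil .$$

Then, with probability at least $0.9$, Algorithm 4.1 returns a point satisfying (1.1). It does so within $n^{1+21/J}b^{O(J)}$ bits of storage and $n^{O(1)}b^{O(J)}$ bit operations and values of $F$. Each value is needed to $O(b)$ binary places.

*Proof.* As long as the random steps succeed, we show that at the start of Step 2

$$c\ \text{has depth at least }\alpha/3\text{ in }K_t,\qquad t-f(c)\ge\alpha\varepsilon/20. \tag{4.1}$$

This holds initially.

Assume (4.1). For $u\ne0$ put $x=c+u/g(u)$. Convexity gives $(x-c)^T\nabla f(x)\ge t-f(c)$, and the implicit function theorem gives

$$\nabla g(u)=\frac{\nabla f(x)}{(x-c)^T\nabla f(x)}.$$

Differentiating once more expresses $\nabla^2g$ as a polynomial of bounded degree in $u$, $1/g$, $\nabla f(x)$, $\nabla^2f(x)$ and the reciprocal of this denominator. On the unit sphere, these quantities, $g$ itself, and all their Lipschitz constants are bounded by $(nbL/\varepsilon)^{O(1)}$. Hence $q$ is admissible if the constant in $b$ is large enough. The same lower bound on the denominator allows $g$ to be computed to $O(b)$ places by deterministic bisection on the values of $f$.

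By (4.1), $g(-u)\le(3/\alpha)g(u)$. Also $|u|\le3g(u)$. Therefore $g\le\nu\le(5/\alpha)g$. Use Theorem 3.1 with $p=\alpha/(Cb)$. After multiplication by a known scalar, the matrix $T$ of Lemma 3.1 satisfies the hypothesis of Lemma 4.1 with $P=n^{O(1)}b^{O(J)}$. Step 3 thus gives a point $c$ of depth at least $\alpha$.

Let $x^*$ minimize $f$, with value $f^*$. The point $c+\alpha(c-x^*)$ belongs to $K_t$. Convexity gives

$$\sigma=t-f(c)\ge\frac{\alpha}{1+\alpha}(t-f^*)\ge\frac\alpha2\,(t-f^*). \tag{4.2}$$

Suppose that the algorithm stops in Step 4. Then (4.2) gives $F(c)\le t\le f^*+0.42\,\varepsilon$. Moreover $f^*\le\min_{|y|\le1}F(y)$, and the final scaling changes $F$ by at most $\varepsilon/2$. This proves (1.1), with room for rounding.

Otherwise the new level $t'$ satisfies $\sigma/3\le t-t'\le2\sigma/3$. Hence

$$K_{t'}\supset c+\tfrac13(K_t-c),\qquad t'-f(c)\ge\sigma/3\ge\alpha\varepsilon/20,$$

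which restores (4.1). By (4.2), the gap $t-f^*$ is multiplied by at most $1-\alpha/6$. The algorithm therefore stops after $O(b/\alpha)$ passes.

Each pass fails with probability at most $p+2^{-b}$, so the total failure probability is below $0.1$. A run which exceeds the stated resources is stopped with failure. Only $c$ and $t$ are carried between passes, so Theorem 3.1 and Lemmas 3.1 and 4.1 give the bounds on storage and work. □

## 5. CONCLUSION

For convex functions with a Lipschitz Hessian, polynomial complexity does not require the storage of a matrix. A randomized method achieves it with $n^{1+\beta}\,\mathrm{polylog}(nL/\varepsilon)$ bits for every fixed $\beta>0$. The exponents in the operation count are large, no numerical tests have been made, and no practical efficiency is claimed.

Continuity of the Hessian matrix is needed to locate the stored points in finite precision and to recompute the corrections from function values. The question of [26] for general Lipschitz convex functions is not settled here, nor is its deterministic version.
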